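# The Price of Top-Down Generation: Exact In-Degree Bounds for Hierarchical Selection Models via Peeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical selection models describe each concept as a function of its parts, whereas generative models run in the opposite direction. Kong et al. (2025) argue that causal minimality favors selection, because a top-down model of the same data would have to be dense. A top-down model, however, may introduce latent variables of its own. We determine how dense it must be when it is allowed any number of them, any depth, and arbitrary piecewise smooth mechanisms. For generic smooth selection mechanisms and every $k\ge2$, the least number of nodes of in-degree above $k$ needed to sample the selected data equals an explicit peeling number of the selection graph. A model with fewer such nodes is at total variation distance one from the data. Trees need no increase in in-degree, but some selection graphs with $O(n)$ edges force $\Omega(n^2)$ edges. For $\alpha n$ concepts built on random triples of $n$ parts, the cost jumps from linear to quadratic at $\alpha\approx0.818$.

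## 1 Introduction

Generative models produce details from abstractions: a prompt fixes the objects, and the objects constrain their parts. An interpretable account of this process would be a sparse causal graph whose nodes include the concepts.

Kong et al. (2025) propose that the sparse graph points the other way. In their hierarchical selection model, a concept is an effect of its parts, and conditioning on it makes the parts cohere. They justify this direction by causal minimality: a traditional hierarchy would need many edges within each level to imitate the coordination. The claim is supported by an example and is not quantified. It is also not obvious, since latent variables can replace many edges by a few, and a latent node can compute any function of its arguments.

This raises two questions. *How dense must a top-down model of a selection hierarchy be, if it may add arbitrary latent variables?* And *which selection graphs make it dense?*

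We answer both through *peeling*. If a concept has a part that no other concept uses, a generator can set that part last, so as to give the concept its required value. Small groups of concepts can be handled jointly in the same way. Let $\tau_k$ be the number of concepts that must be set aside before the rest can be peeled in groups involving at most $k$ degrees of freedom.

Our main result, Theorem 4.3, shows that nothing beats this procedure. Every top-down model has at least $\tau_k$ nodes of in-degree above $k$, and the bound is attained. It follows that the advantage of selection ranges from none (Corollary 5.1) to quadratic (Theorem 5.2). Random graphs pass between these extremes at a sharp threshold (Theorem 5.3).

## 2 Related Work

**Selection models.** Kong et al. (2025; 2026) study the identifiability of concepts in selection hierarchies. Chen et al. (2024) remove selection from a structural causal model by merging and conditioning exogenous variables. We ask how many edges such a removal requires when all nodes are scalar.

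**Inverting graphical models.** Webb et al. (2018) and van Oostrum et al. (2022) study graphs that can represent the posterior of a Bayesian network, and the latter ask how few edges are possible. Almost all sufficiently connected sparse graphs have quadratic fill-in (Lipton et al., 1979). These results keep the vertex set fixed, so they do not exclude a sparse model with extra latent variables. Lovett and Viola (2012) allow internal nodes in their lower bound for sampling codes, but restrict the depth. We know of no earlier exact formula or quadratic bound for sampling a sparse model that allows both arbitrary latent variables and arbitrary depth.

**Sparse equations and superpositions.** Solving equations in blocks, after supplying a few variables by other means, is classical. It appears as causal ordering (Simon, 1953), tearing (Steward, 1965), and approximate triangulation of codes (Richardson and Urbanke, 2001). Our $\tau_k$ is a block version of their parameters, and the new point is its optimality among all generators. Counting arguments in the tradition of Hilbert's thirteenth problem show that most functions are not smooth superpositions of functions of fewer variables (Ostrowski, 1920; Filom et al., 2020). They do not apply directly here, because our target is itself specified by functions of few variables.

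**Borrowed tools.** We linearize with field derivations, in the spirit of Ax (1971), and eliminate unknown functions by the method of Abel (1823). Our width is the dimension function of Hrushovski (1993), whose construction Zilber (2002) connected to generic functions. The coupling in Appendix A.3 follows Janson and Luczak (2007).

## 3 Top-Down Generators for Hierarchical Selection Models

**Notations.** A selection graph has levels $V_1$ (top) to $V_L$ (bottom), with $L\ge2$ and edges from $V_{l+1}$ to $V_l$. The parents $\mathrm{Pa}(j)$ of a concept are its *parts*, and $\mathrm{Ch}(\cdot)$ denotes children. Both extend to sets by taking unions. Let $C$ be the set of concepts above the bottom, each of which has at least one part. Put $m=|C|$ and $n=|V_L|$.

**Selection mechanisms.** The bottom level $\mathbf Z_L$ has a continuous density. As in Equation (1) of Kong et al. (2025),
$$Z_j=g_j(\mathbf Z_{\mathrm{Pa}(j)}),\qquad j\in C,\tag{1}$$
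and we take each $g_j$ to be smooth ($C^\infty$). We consider two tasks. Each has a variable set $Y$, an input set $I\subseteq Y$, and a target law $P$ on $\mathbb R^Y$.

- In the *clamped task*, selection fixes $\mathbf Z_1=\mathbf s$. Here $Y$ consists of the concepts below the top, $I=\emptyset$, and $P$ is their law given $\mathbf Z_1=\mathbf s$. The generator may be tailored to $\mathbf s$. All statements hold for almost every $\mathbf s$ under the law of $\mathbf Z_1$.
- In the *conditional task*, the generator receives $\mathbf Z_1$ as a prompt. Here $Y$ consists of all concepts, $I=V_1$, and $P$ is their joint law.

**Generators.** A *generator* is a finite directed acyclic graph of real-valued nodes that includes $Y$. Its roots are the inputs $\mathbf Z_I$ and uniform noise variables, which are independent of each other and of $\mathbf Z_I$. Every other node is a *piecewise smooth* function of its arguments. This means that the argument space splits into countably many Borel pieces, on each of which the function agrees with a smooth function defined on an open set containing the piece. In-degrees count all arguments, including noise. A generator is *exact* if the nodes in $Y$ have law $P$.

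**Why this class?** It allows confounders, discrete latent variables, mixtures, thresholds, edges within levels, and edges that skip levels. Recovering concepts only up to smooth component-wise changes of coordinates makes no difference, since nodes of in-degree one undo them. Some regularity is necessary: with merely continuous mechanisms, in-degree two represents every continuous function on a cube (Kolmogorov, 1957).

## 4 The Cost of Generation under Causal Minimality

Equation $j$ of (1) involves the variables $S_j=(\{j\}\cup\mathrm{Pa}(j))\cap Y$. For $J\subseteq C$, write $S(J)=\bigcup_{j\in J}S_j$. We say that $J$ is *matched into* a set $U$ if its members can be assigned distinct variables, with $j$ assigned a variable in $S_j\cap U$. The *width* of $J$ is
$$w(J)=\min_{J\subseteq J'\subseteq C}\bigl(|S(J')|-|J'|\bigr).$$
It counts the degrees of freedom of $S(J)$ under (1). For the conditional task with two levels, $w(J)=|\mathrm{Pa}(J)|$.

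**Definition 4.1 (Peeling Number).** A *$k$-schedule* is a sequence of disjoint blocks $J_1,\dots,J_r\subseteq C$ such that each $J_t$ has width at most $k$ and is matched into
$$Y\setminus\bigl(I\cup S(J_1)\cup\dots\cup S(J_{t-1})\bigr).$$
The *peeling number* $\tau_k$ is the least number of elements of $C$ omitted by a $k$-schedule.

For example, take three concepts built on the three pairs of three parts. In the conditional task, $\tau_2=1$ and $\tau_3=0$.

**Condition 4.2 (Generic Selection).**

i. **Matching:** $C$ can be matched into $Y\setminus I$.

ii. **Genericity:** For Lebesgue-almost every bottom vector, the numbers $\partial^\beta g_j(\mathbf z_{\mathrm{Pa}(j)})$, for $j\in C$ and $|\beta|\ge1$, are algebraically independent over $\mathbb Q$.

**Interpreting Condition 4.2.** Matching ensures that the top concepts can vary freely. Genericity excludes special algebraic structure. Some such condition is needed, since linear equations can be solved by nodes of in-degree two.

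Genericity holds almost surely after we add to arbitrary smooth mechanisms any nonzero multiples of independent squared-exponential Gaussian processes. Indeed, fix a bottom vector. Given the lower-level mechanisms, any finite list of derivatives at one level is a nondegenerate Gaussian vector. Hence every finite list of the numbers in (ii) has a joint density, and almost surely no nonzero rational polynomial vanishes on it. Fubini's theorem gives the claim.

**Theorem 4.3 (Cost of Top-Down Generation).** *Assume Condition 4.2 and let $k\ge2$.*

*(a) If a generator has fewer than $\tau_k$ nodes of in-degree above $k$, its law on $\mathbb R^Y$ is singular with respect to $P$.*

*(b) There is an exact generator with $\tau_k$ such nodes in the clamped task, and with at most $\max(\tau_k,1)$ in the conditional task. It has $O(k|Y|+(\tau_k+1)n)$ edges.*

**Proof sketch for Theorem 4.3.** Say that a node *sees* an equation if its arguments locally determine all variables of that equation. 1) We expand the generator in power series at a typical point. 2) Genericity lets us perturb one mechanism formally, at arbitrarily high order. Nodes that do not see its equation cannot absorb the perturbation. 3) A dimension count then shows that the nodes of small in-degree trace out a schedule, and that each large node excuses at most one equation. For (b), we solve the scheduled blocks by the implicit function theorem. Full proofs are in Appendix A.

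**Implications for interpretable generators.** A sparse concept hierarchy need not admit any sparse causal description of its sampler. Every exact generator has at least $(k+1)\tau_k$ edges for every $k\ge2$, whatever its latent variables. Part (a) also covers rejection sampling, since a singular proposal is never accepted.

## 5 Consequences for Concept Graphs

Throughout this section the mechanisms satisfy Genericity. The *Sparse Connectivity* condition of Kong et al. (2025) requires each part to be the only common parent of some set of its children.

**Corollary 5.1 (Private and Shared Parts).** *Let $\Delta\ge2$.*

*(i) If every concept has at most one child and at most $\Delta$ parts, then $\tau_\Delta=0$ in both tasks.*

*(ii) If $L=2$, every top concept has exactly $\Delta$ parts, and Sparse Connectivity holds, then $\tau_\Delta\ge1$ in the conditional task.*

Thus an object with its own private parts can be sampled top-down with no increase in in-degree. The cost comes from shared parts, which Sparse Connectivity demands. It can be as large as the construction in Theorem 4.3(b) permits.

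**Theorem 5.2 (Quadratic Gap).** *There is $\gamma>0$ such that, for all large $m$, some two-level graph with $m$ top concepts, $2m$ parts and $10m$ edges satisfies Matching and Sparse Connectivity and has the following property. In either task, every exact generator has at least $\gamma m$ nodes of in-degree above $\gamma m/2$. The least number of edges is therefore $\Theta(m^2)$.*

Define
$$\alpha^*=\min_{0<y<1}\frac{-\ln(1-y)}{3y^2}\approx0.818 .$$

**Theorem 5.3 (Sharp Threshold).** *Let $L=2$, and let each of $m=\lfloor\alpha n\rfloor$ top concepts independently choose a uniform triple of parts. In either task, with probability tending to one, the least number of edges of an exact generator is $O(n)$ if $0<\alpha<\alpha^*$, and $\Theta(n^2)$ if $\alpha^*<\alpha<0.917$.*

The upper limit keeps $\alpha$ below the threshold, approximately $0.918$, at which Matching fails.

## 6 Conclusion

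We have quantified the claim that selection is simpler than top-down generation. For generic mechanisms, the number of high in-degree nodes is given by peeling, and no choice of latent variables or depth reduces it.

**Limitations:** The results concern deterministic selection and total variation. They give no lower bound for noisy selection or for approximation in Wasserstein distance. Genericity excludes polynomial mechanisms. The optimum is determined for each $k$ separately, and we do not claim that one generator attains it for all $k$. In the conditional task with $\tau_k=0$, we leave open whether the optimum is zero or one.

# Appendix

## A Proofs

### A.1 Proof for Theorem 4.3

Put $R_j(y)=y_j-g_j(y_{\mathrm{Pa}(j)})$, with $y_j$ replaced by $s_j$ when $j$ is clamped. Let $\mathcal M\subseteq\mathbb R^Y$ be the common zero set of the $R_j$, and let $d=|Y|-m$. A point of $\mathcal M$ is *generic* if its bottom vector has the property in Condition 4.2-ii.

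**Lemma A.1 (Local Coordinates).** *The generic points lie in an open subset $\mathcal M^\circ$ of $\mathcal M$ that is a $d$-manifold with the following properties.*

1. *On each tangent space, the differentials $dy_v$, $v\in S(J)$, have rank $w(J)$.*
2. *If $C$ is matched onto $T\subseteq Y\setminus I$, then $y_{Y\setminus T}$ are local coordinates.*
3. *$P$ is concentrated on generic points and has a continuous density in these charts. In particular, $y_{Y\setminus T}$ and $y_I$ have absolutely continuous laws.*

*Proof.* Row $j$ of the Jacobian $\nabla R$ is supported on $S_j$. At a generic point its nonzero entries are algebraically independent, apart from at most one entry per row that equals $1$. Distinct perfect matchings of a square submatrix therefore give distinct monomials in its determinant. So the rank of every submatrix equals the size of its largest matching, which is the greatest possible rank.

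Let $\mathcal M^\circ$ be the open subset where all these ranks are attained. Matching and the implicit function theorem give the manifold structure and (2).

The linear relations among $dy_v$, $v\in S(J)$, are the row combinations supported on $S(J)$. Their dimension is $m$ minus the rank of the columns outside $S(J)$. By the deficiency form of Hall's theorem, this is
$$\max_{J'\subseteq C}\bigl(|J'|-|S(J')\setminus S(J)|\bigr).$$
The maximum is attained with $J'\supseteq J$. Subtracting it from $|S(J)|$ gives (1).

In the conditional task, $\mathcal M$ is a graph over the bottom level, so (3) follows by changing variables. The coordinates in (2) then include $\mathbf z_1$. Disintegrating along them gives (3) for the clamped task, for almost every $\mathbf s$. ∎

For the next three lemmas, fix a generator whose law is not singular with respect to $P$. Let $E$ be its node set and $q$ its number of roots. Let $K$ be the fraction field of $\mathbb R[[h_1,\dots,h_q]]$, and write $df\in K^q$ for the gradient of a series $f$. Spans are over $K$.

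**Lemma A.2 (Formal Expansion).** *There are a generic point $y^0$ and series $x_v\in\mathbb R[[h]]$, $v\in E$, without constant terms, such that:*

1. *The roots have series $h_1,\dots,h_q$. For any other node, $dx_v$ lies in the span of the gradients of its arguments.*
2. *$\hat R_j(x)=0$ for all $j$, where $\hat R_j$ is the Taylor series of $R_j$ at $y^0$.*
3. *Every subfamily of the $dx_v$ has the same rank over $K$ as at $h=0$.*
4. *The $dx_v$, $v\in S(J)$, have rank $w(J)$.*

*Proof.* Split the root space into countably many cells according to the piece used at each node. On each cell, the nodes agree with smooth functions on an open set containing it, obtained by composing the smooth extensions.

Fix $T$ as in Lemma A.1. For each cell, the critical values of the smooth map from the roots to $y_{Y\setminus T}$ form a null set, by Sard's theorem. Let $\mathcal G$ consist of the generic points whose projection avoids all these sets. Then $P(\mathcal G)=1$, so the generator hits $\mathcal G$ with positive probability. The roots have a density, so the root values mapped into $\mathcal G$ have positive Lebesgue measure.

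A smooth function $F$ has zero Taylor series at almost every one of its zeros. Indeed, the other zeros lie in the countably many hypersurfaces $\{\partial^\beta F=0,\ \nabla\partial^\beta F\ne0\}$. Apply this, for each cell, to the $R_j$ as functions of the roots and to all minors of the Jacobian of the nodes. Choose a root value that is mapped to some $y^0\in\mathcal G$ and avoids all these null sets. Let $x_v$ be the Taylor series there, in its cell, with the constant term removed.

The chain rule gives (1), and the choice of point gives (2) and (3). At $h=0$, the differential of $x_Y$ maps into $T_{y^0}\mathcal M$ by (2). It is onto, because the projection of $y^0$ is not a critical value. Lemma A.1 and (3) now give (4). ∎

**Lemma A.3 (Elimination).** *Let $p\ge1$, let $A_1,\dots,A_p\subseteq E$, and let $\mu_1,\dots,\mu_p\in K$. Suppose $f\in\mathbb R[[h]]$ satisfies $df\notin\operatorname{span}dx_{A_a}$ for every $a$. Then for some $N\ge1$, $f^N$ is not of the form $\sum_a\mu_a\psi_a(x_{A_a})$ with real formal series $\psi_a$.*

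*Proof.* Choose vector fields $\xi_a$ with coefficients in $K$ such that $\xi_af=1$ and $\xi_ax_v=0$ for $v\in A_a$. We build a differential operator $\mathcal L$, starting from the identity and treating $a=1,\dots,p$ in turn. By the chain rule,
$$\mathcal L\bigl(\mu_a\psi(x_{A_a})\bigr)=\sum_\beta c_\beta\,(\partial^\beta\psi)(x_{A_a}),$$
where the sum is finite and the $c_\beta\in K$ do not depend on $\psi$.

If some coefficient $c$ is nonzero, replace $\mathcal L$ by $\xi_a\circ c^{-1}\circ\mathcal L$. The new coefficients are $\xi_a(c_\beta/c)$, so fewer of them are nonzero. Repeat until all vanish. Expressions annihilated earlier remain annihilated. The final operator therefore annihilates every sum of the stated form.

On the other hand, $\mathcal L(f^N)=f^N\Pi(N)$ for a nonzero polynomial $\Pi$ over $K$. Initially $\Pi=1$. Each replacement changes it to $N\Pi/(cf)+\xi_a(\Pi/c)$, which raises its degree by one. Choose $N\ge1$ with $\Pi(N)\neq0$. ∎

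For $A\subseteq E$, let $\mathcal R(A)$ be the space of vectors $c\in K^E$ supported on $A$ with $\sum_vc_v\,dx_v=0$. Put $r_j=(\nabla\hat R_j)(x)\in\mathcal R(S_j)$. The $r_j$ are linearly independent, since they are so at $h=0$. Say that $A$ *sees* $j$ if $dx_v\in\operatorname{span}dx_A$ for all $v\in S_j$.

**Lemma A.4 (Separation).** *For each $j\in C$ there is a linear functional $\ell_j$ on $K^E$ such that $\ell_j(r_j)=1$, $\ell_j(r_i)=0$ for $i\ne j$, and $\ell_j$ vanishes on $\mathcal R(A)$ whenever $A$ does not see $j$.*

*Proof.* **Step 1: linear relations come from formal identities.** Given $A$, choose $A'\subseteq A$ whose gradients at $h=0$ form a basis of those of $A$. By Lemma A.2(3), they also form a basis over $K$. Complete $x_{A'}$ to formal coordinates. For $v\in A\setminus A'$, the derivatives of $x_v$ in the added coordinates vanish, so $x_v=\psi_v(x_{A'})$ for a real series $\psi_v$. The gradients of these identities form a basis of $\mathcal R(A)$.

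Suppose the lemma fails for $j$. By linear algebra,
$$r_j=\sum_{i\ne j}\nu_ir_i+\sum_{a=1}^p\mu_a(\nabla Q_a)(x),\tag{2}$$
where $\nu_i,\mu_a\in K$, each $Q_a$ is a real series with $Q_a(x_{A_a})=0$, and no $A_a$ sees $j$. Independence of the $r_i$ gives $p\ge1$.

A set whose span contains $dx_{\mathrm{Pa}(j)}$ sees $j$. Hence, for each $a$, the vectors $\lambda\in\mathbb R^{\mathrm{Pa}(j)}$ with $d(\lambda\cdot x_{\mathrm{Pa}(j)})\in\operatorname{span}dx_{A_a}$ form a proper subspace. Choose $\lambda$ outside these subspaces and put $f=\lambda\cdot x_{\mathrm{Pa}(j)}$.

**Step 2: perturbing one mechanism.** Arbitrary real values on an algebraically independent set extend to a derivation $\delta:\mathbb R\to\mathbb R$, that is, an additive map obeying the Leibniz rule (Lang, 2002, Ch. VIII, §5). Write $Q^\delta$ for the result of applying $\delta$ to each coefficient of a series $Q$.

Fix $N\ge1$. The coefficients of the $\hat R_i$ that come from the mechanisms are algebraically independent, and the others are $0$ or $1$. So we can choose $\delta$ with
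$$\hat R_j^\delta(X)=(\lambda\cdot X_{\mathrm{Pa}(j)})^N,\qquad \hat R_i^\delta=0\quad(i\ne j).$$

Since $x$ has no constant term, each coefficient of $Q(x)$ is an integer polynomial in coefficients of $Q$ and $x$. Applying $\delta$ to an identity $Q(x)=0$ therefore gives
$$(\nabla Q)(x)\cdot x^\delta=-Q^\delta(x).$$
Taking the scalar product of (2) with $x^\delta$ yields $f^N=\sum_a\mu_aQ_a^\delta(x_{A_a})$. This holds for every $N\ge 1$, with the same $f$, $\mu_a$ and $A_a$, contradicting Lemma A.3. ∎

*Proof of Theorem 4.3(a).* Suppose the generator fixed above has $b$ nodes of in-degree above $k$. We construct a $k$-schedule that omits at most $b$ concepts. Define
$$\Phi:K^E\to K^q\oplus K^C,\qquad \Phi(c)=\Bigl(\sum_vc_v\,dx_v,\ (\ell_j(c))_{j\in C}\Bigr).$$
Let $e_v$ be the unit vectors of $K^E$. The vector $u_j=\Phi(r_j)$ is the $j$th unit vector of $K^C$. The gradients of the roots span $K^q$, so $\Phi$ is onto.

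List the non-root nodes of in-degree at most $k$ in topological order as $v_1,\dots,v_r$. Let $A_t$ be the argument set of $v_t$. Let $W_0$ be the span of the $\Phi(e_v)$ over the roots and the $b$ large nodes, and set
$$W_t=W_{t-1}+\operatorname{span}\{u_j: A_t\text{ sees }j\}.$$
We claim that
$$dx_v\in\operatorname{span}dx_{A_t}\ \Longrightarrow\ \Phi(e_v)\in W_t.\tag{3}$$
Note that the hypothesis holds for $v=v_t$. By induction on $t$, we therefore have $\Phi(e_a)\in W_{t-1}$ for all $a\in A_t$. If $dx_v=\sum_{a\in A_t}c_a\,dx_a$, then $e_v-\sum_ac_ae_a\in\mathcal R(A_t\cup\{v\})$. The set $A_t\cup\{v\}$ sees the same equations as $A_t$. By Lemma A.4, the image of this relation is a combination of the $u_j$ seen by $A_t$. This proves (3).

Consequently $W_r$ contains every $\Phi(e_v)$ and has dimension $q+m$, while $\dim W_0\le q+b$. Among the equations seen by $A_t$, choose $J_t$ so that the $u_j$, $j\in J_t$, form a basis of $W_t/W_{t-1}$. These blocks are disjoint, and their sizes sum to at least $m-b$. Lemma A.2(4) gives $w(J_t)\le|A_t|\le k$.

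It remains to find the matchings. Put $U=I\cup S(J_1)\cup\dots\cup S(J_{t-1})$. The elements of $I$ are roots, so (3) gives $\Phi(e_v)\in W_{t-1}$ for every $v\in U$. If a nontrivial combination of the $r_j$, $j\in J_t$, were supported on $U$, the same combination of the $u_j$ would lie in $W_{t-1}$. This contradicts the choice of $J_t$. So these rows stay independent after the columns in $U$ are deleted. A nonzero term of a nonzero maximal minor matches $J_t$ into $Y\setminus U$. Hence $\tau_k\le b$. ∎

*Proof of Theorem 4.3(b).* **Step 1: local solutions.** Take an optimal schedule, with $J_t$ matched onto $T_t$. The $T_t$ are disjoint, and their columns in $\nabla R$ are jointly independent on $\mathcal M^\circ$. Add a set $T_0\subseteq Y\setminus I$ of $\tau_k$ columns to obtain a column basis $T$. Put $F=Y\setminus(T\cup I)$. By Lemma A.1, $y_{I\cup F}$ are local coordinates, so they locally determine $y_{T_0}$.

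For $t\ge1$, the submatrix on $J_t\times T_t$ is invertible. So $S(J_t)\setminus T_t$ contains a set $B_t$ whose differentials form a basis of those of $S(J_t)$ throughout $\mathcal M^\circ$. Then $|B_t|=w(J_t)\le k$, and $y_{T_t}$ is locally a smooth function of $y_{B_t}$. By the definition of a schedule,
$$B_t\subseteq I\cup F\cup T_0\cup\dots\cup T_{t-1}.$$

**Step 2: a mixture of boxes.** Cover $\mathcal M^\circ$ by countably many charts on which all these functions exist, and split $P$ by a partition of unity with compact supports. A nonnegative continuous function of compact support is an increasing limit of nonnegative dyadic step functions. Hence $P=\sum_{i\ge1}\pi_iP_i$, where each $P_i$ is uniform on a coordinate box in one chart. Under $P_i$, the coordinates in $I\cup F$ are independent.

**Step 3: the generator.** Use one noise variable to draw the mixture index $H$ from its conditional law given $y_I$. This is a Borel function with countable range, so it is piecewise smooth. For each $v\in Y$, create a node
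$$\tilde y_v=H+(1+e^{-y_v})^{-1}.$$
Both $H$ and $y_v$ are piecewise smooth functions of $\tilde y_v$. Compute these nodes as follows.

- For $v\in I$, use $H$ and $y_v$.
- For $v\in F$, use $H$ and a fresh noise variable to sample the relevant side of the box.
- For $v\in T_0$, use all $d+1\le n+1$ roots.
- For $v\in T_t$ with $t\ge1$, use $\tilde y_{B_t}$, or $H$ if $B_t$ is empty.

Set each function to zero outside its domain of definition. Decode every $y_v$, $v\notin I$, by a node of in-degree one. The result is exact.

Only the $\tau_k$ nodes for $T_0$, and $H$ in the conditional task, can have in-degree above $k$. If $T_0\ne\emptyset$, we instead read $H$ from one of the nodes for $T_0$. The edge bound follows from the list, and part (a) gives equality in the clamped task. ∎

### A.2 Proofs for Corollary 5.1 and Theorem 5.2

*Proof of Corollary 5.1.* For (i), schedule the concepts singly, from the top level down, and match each to one of its parts. That part occurs in no earlier equation, and $w(\{j\})\le|S_j|-1\le\Delta$.

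For (ii), suppose a $\Delta$-schedule omits nothing. Let $J$ be its last nonempty block and $a$ a part matched to it. All children of $a$ lie in $J$. Since $|\mathrm{Pa}(J)|\le\Delta$, they all have the same $\Delta\ge2$ parts. This contradicts Sparse Connectivity. ∎

*Proof of Theorem 5.2.* We use a standard random expander (Sipser and Spielman, 1996). Give each of $2m$ parts five half-edges, give each of $m$ concepts ten, and pair them uniformly. The probability that some $i$ parts have at most $3i$ children is at most
$$\binom{2m}{i}\binom{m}{3i}\Bigl(\frac{3i}{m}\Bigr)^{5i}\le\Bigl(\frac{18e^4i}{m}\Bigr)^i.$$
For a small enough $\gamma\in(0,1/3)$, these bounds sum to $o(1)$ over $1\le i\le\gamma m$. The graph is simple with probability bounded away from zero (Janson, 2014). So there is a simple graph with
$$|\mathrm{Ch}(T)|\ge3|T|\quad\text{whenever }|T|\le\gamma m .$$

Two distinct parts have at least six children together, so neither child set contains the other. This gives Sparse Connectivity. Counting edges gives $|\mathrm{Pa}(J)|\ge2|J|$. Hence Matching holds by Hall's theorem, and $w(J)\ge|J|$ in both tasks.

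Take $k=\lfloor\gamma m/2\rfloor$ and an optimal $k$-schedule. Its blocks have size at most $k$. If it contains fewer than $\gamma m/2$ concepts, then $\tau_k\ge\gamma m$. Otherwise, some final segment has total size between $\gamma m/2$ and $\gamma m$. The parts $T$ matched to this segment have no children in earlier blocks, so
$$3|T|\le|\mathrm{Ch}(T)|\le|T|+\tau_k .$$
Again $\tau_k\ge\gamma m$. Theorem 4.3(a) gives the lower bound, and Theorem 4.3(b) with $k=2$ gives $O(m^2)$ edges. ∎

### A.3 Proof for Theorem 5.3

Call a set of top concepts *peelable* if it can be emptied by repeatedly removing a concept that has a part used by no other remaining concept. Subsets of peelable sets are peelable. We use two published facts, each holding with high probability.

- For $\alpha<\alpha^*$, the set $C$ is peelable, that is, the hypergraph has an empty 2-core (Molloy, 2005).
- For $\alpha<0.917$, Matching holds (Fountoulakis and Panagiotou, 2012).

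A reversed peeling order is a 3-schedule. So for $\alpha<\alpha^*$ we have $\tau_3=0$, and Theorem 4.3(b) gives $O(n)$ edges. For $\alpha^*<\alpha<0.917$ it gives $O(n^2)$ edges. By Theorem 4.3(a), it remains to find $\gamma>0$ with $\tau_{\lfloor\gamma n\rfloor}=\Omega(n)$.

**Step 1: peelability is exponentially unlikely.** Fix $\alpha'\in(\alpha^*,\alpha)$ and put $m'=\lfloor\alpha'n\rfloor$. Throw $3m'$ balls independently into $n$ bins, and group them into triples uniformly. With probability bounded away from zero, every triple occupies three distinct bins. Conditioned on this event, we obtain our model with $m'$ concepts.

Generate the grouping as follows. Give the balls independent uniform labels in $[0,1]$. At each step, without inspecting the remaining labels, choose a remaining ball that is alone in its bin, or any remaining ball if there is none. Its partners are the two other remaining balls with the largest labels. Remove all three. The partners are uniform at each step, so the grouping is uniform. If the resulting concepts are peelable, every chosen ball is alone in its bin.

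Let $\theta_i$ be the smallest partner label after $i$ steps. Given the history, the remaining labels are independent and uniform on $[0,\theta_i]$. Thus $-\ln\theta_i$ is a sum of independent exponential variables with rates $3(m'-l)-1$ and $3(m'-l)-2$, for $0\le l<i$.

Since $\alpha'>\alpha^*$, we can choose $y\in(0,1)$ and $0<x<y^2$ with
$$x(1-e^{-3\alpha'x})>y^3.$$
Take $i=\lceil(1-y^3)m'\rceil$. The mean of $-\ln\theta_i$ tends to $-2\ln y$, and all the rates are $\Omega(n)$. Chernoff's bound gives $\theta_i>x$ with probability $1-e^{-\Omega(n)}$.

Call a ball *protected* if its label is at most $x$ and its bin contains another such ball. The number of protected balls has mean $(3+o(1))m'x(1-e^{-3\alpha'x})$, and it changes by at most four when one ball is resampled. By the bounded differences inequality, it exceeds $3y^3m'$ with probability $1-e^{-\Omega(n)}$.

If the concepts are peelable and $\theta_i>x$, no protected ball is removed in the first $i$ steps. Indeed, the first one removed could be neither a partner nor alone in its bin. Yet at most $3y^3m'$ balls remain. Hence $m'$ random concepts are peelable with probability $e^{-\Omega(n)}$.

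Now take a union bound over the $\binom m{\lfloor\varepsilon n\rfloor}$ sets of omitted concepts. For a small enough $\varepsilon\in(0,\alpha-\alpha')$, with high probability *every peelable subset of $C$ omits more than $\varepsilon n$ concepts*.

**Step 2: small blocks give little help.** Put $\eta=\varepsilon/10$. Any $l$ specified edges of the selection graph are present with probability at most $(3/n)^l$. So the expected number of cycles of length at most $1/\eta$ is $O(1)$. Also, for $v\le n/(3e)$ and $l=\lceil(1+\eta)v\rceil$, the expected number of $v$-vertex sets spanning more than $(1+\eta)v$ edges is at most
$$\binom{2n}{v}\binom{v^2}{l}\Bigl(\frac3n\Bigr)^l\le\Bigl(2e(3e)^{1+\eta}(v/n)^\eta\Bigr)^v .$$
Hence there is $\rho>0$ such that, with high probability, no such set has $v\le2\rho n$, and there are $o(n)$ cycles of length at most $1/\eta$.

Consider any schedule whose blocks have size at most $\rho n$, with $J_t$ matched onto $T_t$. Let $G_t$ be the graph induced on $J_t\cup T_t$. These graphs are disjoint and have at most $2n$ vertices in total. A component with $v$ vertices has cycle rank at most $\eta v+1$. This is at most $2\eta v$ when $v\ge1/\eta$. Smaller components have cycle rank at most one, and only $o(n)$ of them contain a cycle. The total cycle rank is therefore at most $5\eta n$.

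Deleting a concept on a cycle lowers the cycle rank. After deleting at most $5\eta n=\varepsilon n/2$ concepts, together with their matched parts, each $G_t$ is a forest with a perfect matching. A nonempty such forest has a part of degree one, since otherwise it would have at least as many edges as vertices. Removing that part and its matched concept preserves the property. Parts in $T_t$ have no children in earlier blocks, so the remaining scheduled concepts are peelable, last block first. By Step 1, the schedule omits more than $\varepsilon n/2$ concepts.

**Step 3: narrow blocks are small.** Choose $\zeta>0$ with $\alpha+\zeta<0.917$, and choose $0<\gamma<\zeta\rho^3/2$. Suppose Matching holds and some $J$ has $|J|>\rho n$ and $w(J)\le\gamma n$. In either task, there is then a set $J'$ with
$$\rho n<|J'|\le|\mathrm{Pa}(J')|\le|J'|+\gamma n .$$
Add $\lfloor\zeta n\rfloor$ fresh random concepts. With high probability, at least $\zeta\rho^3n/2$ of them have all their parts in $\mathrm{Pa}(J')$. The enlarged graph then violates Hall's condition, an event of probability $o(1)$.

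So with high probability, every block of width at most $\gamma n$ has size at most $\rho n$. Step 2 gives $\tau_{\lfloor\gamma n\rfloor}>\varepsilon n/2$. ∎
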